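\documentclass[11pt]{article}
\usepackage{fullpage,mathptmx,amsmath,amssymb,amsthm,paralist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\uni}{\textsc{Uniform}}

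\title{How Many Kernels Does It Take to Make\\ Multiple Kernel Learning Overfit?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hard-margin Multiple Kernel Learning (MKL) picks the combination of kernels that pushes the convex hulls of two classes farthest apart. We ask how many badly chosen kernels must be added to its dictionary to make it inconsistent on $n$ noisy examples. Label noise puts a ceiling on the distance between the hulls. If a dictionary of $o(n)$ kernels reaches this ceiling, then MKL is Bayes consistent after \emph{any} $o(n)$ kernels are added, and $o(n)$ cannot be improved. If a soft-margin dictionary misses the ceiling, then one added kernel is enough. One kernel also defeats uniform weights and $\ell_p$-norm weights, $p>1$, on dictionaries of bounded size. Our main tool is a distribution-free margin bound for $m$ kernels in which the energy of the label noise is subtracted from the squared norm. It shows that a kernel, however expressive, costs no more than one parameter, up to a factor $\log(en/m)$.
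\end{abstract}

\section{Introduction}

Multiple kernel learning promises to relieve the user of choosing a kernel: one supplies a dictionary of candidates, and the margin decides among them~\cite{lanckriet}. Moeller, Raman, Saha and Venkatasubramanian~\cite{mrsv} view this as maximizing the distance between two polytopes, and give an algorithm that handles very large dictionaries. In their experiments, however, they remove the Gaussian kernels of lowest bandwidth. They report that kernels which encourage overfitting draw their method away from robust solutions. If a dictionary has to be screened by hand, much of the promise of MKL is lost.

In this paper we turn that remark into a question. \emph{How many kernels must an adversary add to a dictionary before maximizing the polytope distance overfits?} The adversary knows the distribution but not the sample, and may add any kernels with unit diagonal. The generalization bounds for MKL do not answer this. Separating $n$ noisy labels takes a classifier of squared norm $\Omega(n)$, and at that size these bounds do not tend to zero even for one kernel.

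Our starting point is a margin bound that remains informative at this size. Let $\En$ be the sum of the squared noise terms in the labels. We show that with high probability, every classifier $f=h+b$ that is built from $m$ kernels and has $y_if(x_i)\ge1$ on the sample satisfies
\[
\text{excess error of }f\ \le\ C\sqrt{\frac{\|h\|^2-\En+Cm\log(en/m)}{n}}
\]
(Theorem~\ref{thm:main}). The bound
\begin{inparaenum}[(a)]
\item holds for every distribution and every dictionary,
\item involves no dimension or spectrum,
\item covers approximate as well as exact solutions, and
\item has the right dependence on $m$, up to the logarithm.
\end{inparaenum}

In particular, the polytope distance cannot exceed roughly $2/\sqrt{\En}$ when $m=o(n)$. We call a dictionary \emph{saturated} if it attains this value. Theorem~\ref{thm:count} then answers our question:
\begin{inparaenum}[(a)]
\item a saturated dictionary withstands any $o(n)$ added kernels,
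\item an unsaturated soft-margin dictionary is defeated by one, and
\item every dictionary of $o(n)$ kernels is defeated by $\theta n$, for any $\theta>0$.
\end{inparaenum}
An ordinary Gaussian kernel together with one of extremely low bandwidth is already saturated. So the kernel that memorizes the sample best protects MKL from all the others. The uniform heuristic, a strong baseline in~\cite{mrsv}, gets no such protection.

\section{Related Work}

Lanckriet et al.~\cite{lanckriet} introduced the trace-constrained MKL problem. They also proposed placing the identity matrix in the dictionary in order to learn the soft-margin parameter. Our results show that this device has a second effect, namely immunity to the rest of the dictionary. Srebro and Ben-David~\cite{sbd} bound the error of a separating classifier by $\sqrt{(\|h\|^2+m)/n}$ up to logarithms, and Cortes, Mohri and Rostamizadeh~\cite{cmr} by $O(\|h\|\sqrt{\log m/n})$. Our bound has the form of the former, with the noise energy subtracted and the error replaced by the excess error. We show that the logarithmic dependence on $m$ in the latter does not survive this subtraction.

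That fitting noisy labels exactly can be harmless is known as benign overfitting~\cite{bllt}. The closest work to ours is the uniform convergence theory for interpolators of Koehler, Zhou, Sutherland and Srebro~\cite{kzss}, extended to maximum-margin classifiers by Zhou et al.~\cite{moreau,sqrtlip}. The idea that a norm matching the noise level certifies consistency comes from there. Those proofs rest on Gaussian, or conditionally Gaussian, features. Ours allows arbitrary normalized features and a learned kernel. Shamir~\cite{shamir} analyzes maximum-margin classifiers whose features have a nearly orthogonal component, and Barzilai and Shamir~\cite{bs} study benign overfitting for general norms. In fixed dimension, interpolation with the Laplace kernel is inconsistent~\cite{rz}, while adding a narrow spike of suitable height to a kernel restores consistency~\cite{mallinar,haas}. We know of no work on what happens when arbitrary kernels compete with such a spike.

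Our proofs borrow several ideas. Liang and Recht~\cite{lr} charge the online mistakes of a fixed-kernel interpolant to the growth of its norm. We do something similar along a Doob martingale. Bounding the probability of an event by conditioning on it and tracking relative entropy goes back to Marton~\cite{marton}. Our lower bounds use junk features, as in~\cite{junk}, and one of them amounts to an under-regularized square-root Lasso~\cite{bcw}.

\section{Background}

\paragraph{Notation.}
Finite vectors and matrices are bold. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.
\begin{center}\footnotesize
\begin{tabular}{cl}
$[t]$ & $t$ clipped to $[-1,1]$\\
$|t|_*$ & $\min(|t|,2)$, which is subadditive\\
$\delta(x,x')$ & the spike kernel $1\{x=x'\}$\\
$\vec K$ & the Gram matrix of the kernel $\kappa$ on the sample
\end{tabular}
\end{center}

\paragraph{Data and error.}
The sample $S$ consists of $n$ independent draws $z_i=(x_i,y_i)$ from a law $P$. Inputs lie in a standard Borel space and have marginal $P_X$, and labels are $\pm1$. Put
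\[
\eta(x)=\E[Y\mid X=x],\quad v=1-\eta^2,\quad \bar v=\E v(X),\quad \eps_i=y_i-\eta(x_i),\quad \En=\sum_i\eps_i^2 .
\]
Thus $\En/n\to\bar v$ and $y_i\eps_i=|\eps_i|\ge v(x_i)/2$. Given $x$, each label has probability at least $v(x)/4$. The \emph{excess error} $\exc(f)$ is the misclassification probability of $\sign f$ minus the Bayes error. It is bounded by the \emph{score error} $\err(f)$:
\[
\exc(f)=\int|\eta|\,1\{\sign f\ne\sign\eta\}\,dP_X\ \le\ \err(f):=\int\bigl|[f]-\eta\bigr|\,dP_X .
\]
A method is \emph{consistent} if its expected excess error tends to zero.

\paragraph{Kernels.}
All kernels have $\kappa(x,x)=1$. For Gaussian kernels this is the trace normalization of~\cite{mrsv}, up to a common factor. We allow kernels $\kappa^\circ+\tau\delta$, where $\kappa^\circ$ is measurable with a separable reproducing kernel Hilbert space (RKHS), and $\tau>0$ is permitted if $P_X$ has no atoms. Including a spike in every kernel gives the $2$-norm soft margin~\cite{lanckriet}, so that variant is covered too. A \emph{dictionary} $\D=\{\kappa_1,\dots,\kappa_m\}$ may depend on $n$ and $P$, but not on $S$.

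\paragraph{Multiple kernel learning.}
For a probability vector $\bmu$ let $\kappa_{\bmu}=\sum_j\mu_j\kappa_j$. The MKL norm is~\cite{mp}
\[
\|h\|_\D=\min_{\bmu}\|h\|_{\kappa_{\bmu}}=\min\Bigl\{\sum_j\|h_j\|_{\kappa_j}:h=\sum_jh_j\Bigr\}.
\]
A \emph{separator} is a function $f=h+b$, with $b$ constant, such that $y_if(x_i)\ge1$ for all $i$. Let $V(\D)$ be the least $\|h\|_\D^2$ of a separator. Then $2/\sqrt{V(\D)}$ is the largest distance between the convex hulls of the classes under any $\kappa_{\bmu}$~\cite{bb,mrsv}. By duality, an optimal separator has $h=\sum_i\alpha_i\kappa_{\bmu}(x_i,\cdot)$, where
\begin{equation}\label{eq:dual}
y_i\alpha_i\ge0,\qquad\balpha^\top\vec1=0,\qquad \balpha^\top\vec y=\balpha^\top\vec K_{\bmu}\balpha=\max_j\balpha^\top\vec K_j\balpha=V(\D).
\end{equation}
MKL returns such a triple $(\bmu,\balpha,b)$. Ties may be broken by any measurable rule that sees only the labels and the Gram matrices.

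\paragraph{Change of measure.}
We use the chain rule for relative entropy, Pinsker's inequality, and two further standard facts~\cite{blm}. First, for bounded $\psi$,
\begin{equation}\label{eq:dv}
\E_Q\psi\le\KL(Q\|P)+\log\E_Pe^\psi .
\end{equation}
Second, if $T(z_1,\dots,z_k)$ changes by at most $2$ when one argument changes, then
\begin{equation}\label{eq:bd}
\operatorname{Var}_{P^k}T\le k,\qquad \E_QT\le\E_{P^k}T+\sqrt{2k\KL(Q\|P^k)} .
\end{equation}

\section{Our Bound}\label{sec:bound}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $\D$ have $m\le n$ kernels, let $0<\omega<1$, and put $\Lambda=m\log(en/m)+\log(1/\omega)$. With probability at least $1-\omega$, every separator $f=h+b$ satisfies
\[
\|h\|_\D^2\ \ge\ \En+c\,n\,\err(f)^2-C\Lambda .
\]
\end{theorem}

\paragraph{Overview.}
We prove the bound for one kernel, with a failure probability small enough for a union bound over the weights. Suppose that a bad separator of nearly minimal norm exists on an event that is not too rare. We condition on this event and reveal the sample one point at a time. Each point forces the conditional mean of the separator to move, and these moves use up almost the whole norm. This determines the moves up to a small error.

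It follows that the conditional means predict well at most intermediate times. The difficulty is to reach the separator itself, whose norm is too large for ordinary uniform convergence. We therefore compare it with a second separator that must make the same moves, so that the difference has small norm. We do this in one way where the labels are noisy, and in another where they are almost deterministic.

Until Section~\ref{sec:together}, $b$ is a fixed number and $\phi$ is a feature map into the unit sphere of a separable Hilbert space. A vector $w$ defines $f=\ip w\phi+b$. In the same way $w_t$ and $w'$ define $f_t$ and $f'$.

\subsection{Revealing one point at a time}

Let $\F_0\subset\dots\subset\F_k$ be a filtration. Let $z_t$ be $\F_t$-measurable with conditional law $Q_t$ given $\F_{t-1}$, and put $\Gamma=\sum_t\E\KL(Q_t\|P)$. Let $w$ be a bounded $\F_k$-measurable vector with $y_tf(x_t)\ge1$ for $1\le t\le k$. Define
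\[
w_t=\E[w\mid\F_t],\qquad \zeta_t=w_t-w_{t-1}-\eps_t\phi(x_t),\qquad
\Delta=\E\|w-w_0\|^2-\sum_{t=1}^k\E\eps_t^2+C_0\Gamma .
\]

\begin{lemma}\label{lem:rigid}
For a suitable absolute constant $C_0$, we have $\sum_t\E\|\zeta_t\|^2\le8\Delta$. In particular $\Delta\ge0$. Moreover, for $\rho>0$ and $\N=\{x:v(x)\ge\rho\}$,
\begin{equation}\label{eq:slack}
\sum_t\E\Bigl[1_\N(x_t)\bigl(|f(x_t)-y_t|_*+|f_{t-1}(x_t)-\eta(x_t)|_*\bigr)\Bigr]\lesssim \Delta/\rho+\sqrt{k\Delta}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and drop it from the notation. Write $D=w_t-w_{t-1}$, $s=yf_t(x)-1$ and $d=f_{t-1}(x)-\eta(x)$. The constraint at $z_t$ survives conditioning on $\F_t$, so $s\ge0$. Also $\ip\zeta{\phi(x)}=ys-d$, so $|d|\le s+\|\zeta\|$.

\emph{Moderate predictions.} Suppose $|d|\le4$. Then
\[
\|D\|^2-\eps^2=\|\zeta\|^2+2|\eps|s-2\eps d\ \ge\ \|\zeta\|^2+vs-2\eps d .
\]
Since $|d|\le\min(s,4)+\|\zeta\|$, we have $vd^2\le8(\|\zeta\|^2+vs)$. In this case put $\sigma=s$ and $\ell=vd^2/16-2\eps d$.

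\emph{Large predictions.} Suppose $|d|>4$. We always have $\frac12\|D\|^2\ge\frac14\|\zeta\|^2-\frac12\eps^2$. If $yd<0$, we also have $\|D\|\ge y\ip D{\phi(x)}=|\eps|+s-yd\ge4$. Hence
\[
\|D\|^2-\eps^2\ \ge\ \tfrac14\|\zeta\|^2+8\cdot1\{yd<0\}-\tfrac32\eps^2 .
\]
In this case put $\sigma=2$ and $\ell=8\cdot1\{yd<0\}-\frac32\eps^2-v/4$. In both cases,
\begin{equation}\label{eq:step}
\|D\|^2-\eps^2\ \ge\ \tfrac18\bigl(\|\zeta\|^2+v\sigma\bigr)+\ell .
\end{equation}

\emph{Averaging.} Given $\F_{t-1}$, $\ell$ is a fixed function of $z$ with $|\ell|\le17$. We compute its moments under $P$, given $x$. In the first case the mean is $vd^2/16$ and the second moment is at most $5vd^2$. In the second case let $p=P(Yd<0\mid x)\ge v/4$. The mean is $8p-7v/4\ge p$ and the second moment is $O(p)$. Thus $\E_P\ell^2\lesssim\E_P\ell$. Since $e^u\le1+u+u^2$ for $|u|\le1$, it follows that $\E_Pe^{-\ell/C_0}\le1$ for a large absolute $C_0$. By \eqref{eq:dv}, $\E_{Q_t}\ell\ge-C_0\KL(Q_t\|P)$. Martingale increments are orthogonal, so summing \eqref{eq:step} gives
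\[
\sum_t\E\bigl[\|\zeta_t\|^2+v(x_t)\sigma_t\bigr]\le8\Delta .
\]
Finally, $|d_t|_*\le\sigma_t+\|\zeta_t\|$. Also $|f(x_t)-y_t|=y_tf(x_t)-1$ has conditional mean $s_t$ given $\F_t$, so $\E[|f(x_t)-y_t|_*\mid\F_t]\le\min(s_t,2)\le\sigma_t$. Now \eqref{eq:slack} follows from $1_\N\le v/\rho$ and Cauchy--Schwarz.
\end{proof}

\subsection{Remainders of small norm}

We need the usual Rademacher bound~\cite{bm} for a vector of random norm and a sample that is not quite independent.

\begin{lemma}\label{lem:uc}
Let $(z_1,\dots,z_k)$ have law $Q$ with $\KL(Q\|P^k)\le\Gamma$. Let $\psi(z,\cdot)$ be $1$-Lipschitz with values in $[0,2]$, and write $\psi_g(z)=\psi(z,\ip g{\phi(x)})$. Every random vector $g$ satisfies
\[
\E\Bigl[k\int\psi_g\,dP-\sum_i\psi_g(z_i)\Bigr]\lesssim\sqrt k\,\bigl(\E\|g\|+1+\sqrt\Gamma\bigr).
\]
\end{lemma}

\begin{proof}
Let $T(g)$ be the quantity in brackets, and let $T_j=\sup_{\|g\|\le2^j}T(g)$ for $j\ge0$. Under $P^k$, symmetrization and contraction give $\E T_j\le2^{j+1}\sqrt k$. Using \eqref{eq:bd} and $(u-a)_+\le u^2/(4a)$, we get $\E(T_j-3\cdot2^j\sqrt k)_+\le2^{-j-2}\sqrt k$. Therefore
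\[
T^*:=\sup_g\bigl(T(g)-6\sqrt k\|g\|\bigr)\le3\sqrt k+\sum_j(T_j-3\cdot2^j\sqrt k)_+
\]
has mean at most $4\sqrt k$ under $P^k$. Apply \eqref{eq:bd} to $T^*$.
\end{proof}

\subsection{A single kernel}

Call a separator \emph{strict} if $y_if(x_i)>1$ for all $i$.

\begin{lemma}\label{lem:one}
Fix a kernel $\kappa$, a bias $b$, and $n^{-1/2}\le\rho\le1$. For a suitable absolute constant $C_1$, each of the following events has probability at most $e^{-n\rho^2}$:
\begin{compactenum}[(a)]
\item some strict separator $h+b$ has $\|h\|_\kappa^2<\En-C_1n\rho^2$;
\item some strict separator $h+b$ has $\|h\|_\kappa^2<\En+n\rho^2$ and $\err(h+b)>C_1\rho$.
\end{compactenum}
\end{lemma}

\begin{proof}
We may assume that $n\ge2$ and that $\kappa$ has no spike. To remove a spike, attach to each input an independent uniform tag from a set of size $T$, and replace $\delta$ by equality of tags. If the sample has distinct tags, any separator yields one with the same values on the sample, no larger norm, and score error within $2n/T$. Now let $T\to\infty$ and increase $C_1$ by one.

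Let $\Bad$ be one of the two events, and suppose that $P^n(\Bad)>e^{-n\rho^2}$. All the conditions are open, so on $\Bad$ we can let $w=w(S)$ be the first witness in a fixed dense sequence of the feature space. This is a measurable symmetric function of $S$. From now on $S$ has the exchangeable law $Q=P^n(\cdot\mid\Bad)$, for which $\KL(Q\|P^n)\le n\rho^2$. Let $\F_t$ be generated by $z_1,\dots,z_t$. By the chain rule, Lemma~\ref{lem:rigid} applies with $\Gamma\le n\rho^2$ on every interval of indices.

In case (a), $\Delta\ge0$ gives $\E\|w\|^2\ge\E\En-C_0n\rho^2$, a contradiction if $C_1\ge C_0$. In case (b) we have $\Delta\lesssim n\rho^2$. We will show that $\E\err(f)\lesssim\rho$, which is a contradiction if $C_1$ is large.

\medskip\noindent\textbf{The noisy region.}
Let $\N=\{v\ge\rho\}$, and for $0\le t<n$ put
\[
e_t=\E\bigl[1_\N(x_{t+1})|f_t(x_{t+1})-\eta(x_{t+1})|_*\bigr]+\E\int_\N|f_t-\eta|_*\,dP_X .
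\]
The first terms sum to $O(n\rho)$ by \eqref{eq:slack}. By Pinsker's inequality, the second terms exceed them by at most $\sqrt{2n\Gamma}\lesssim n\rho$ in total. So there is $1\le k\le n/2$ with $e_k+e_{n-k}\lesssim\rho$.

Let $I=\{k+1,\dots,n\}$ and $w'=\E[w\mid z_i,\,i\in I]$. By symmetry, $w'$ has the law of $w_{n-k}$. Applying $\Delta\ge0$ on the last $k$ indices gives $\E\|w-w_{n-k}\|^2\ge k\E\eps_1^2-C_0n\rho^2$. Hence
\[
\E\|w'\|^2=\E\|w\|^2-\E\|w-w_{n-k}\|^2\le(n-k)\E\eps_1^2+O(n\rho^2).
\]
The vector $w'$ satisfies the constraints indexed by $I$. Apply Lemma~\ref{lem:rigid} to it along $\F_k\subset\dots\subset\F_n$, and mark the resulting quantities with primes. We obtain
\[
0\le\Delta'\le O(n\rho^2)-\E\|w'_k\|^2,\qquad w'_k=\E[w'\mid\F_k].
\]
So $\Delta'$ and $\E\|w'_k\|^2$ are both $O(n\rho^2)$. The forced moves $\eps_t\phi(x_t)$ of the two martingales cancel:
\[
g:=w-w_k-w'=-w'_k+\sum_{t\in I}(\zeta_t-\zeta'_t).
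\]
Each $\zeta_t-\zeta_t'$ is an increment of the martingale $w_t-w'_t$. The terms are therefore orthogonal, and $\E\|g\|^2\lesssim n\rho^2$.

Consider the function $F=f-f_k-f'+\eta=\ip g\phi-b+\eta$. For $t\in I$,
\[
F(x_t)=\bigl(f(x_t)-y_t\bigr)-\bigl(f'(x_t)-y_t\bigr)-\bigl(f_k(x_t)-\eta(x_t)\bigr).
\]
The first two terms are controlled by \eqref{eq:slack}. By exchangeability, the third contributes at most $e_k$ for each $t$. Thus $\sum_{t\in I}\E[1_\N(x_t)|F(x_t)|_*]\lesssim n\rho$. We apply Lemma~\ref{lem:uc} to the points indexed by $I$, with $\psi(z,u)=1_\N(x)|u-b+\eta(x)|_*$, and get $\E\int_\N|F|_*\,dP_X\lesssim\rho$. Since $f-\eta=F+(f_k-\eta)+(f'-\eta)$ and $|[f]-\eta|\le|f-\eta|_*$,
\begin{equation}\label{eq:noisy}
\E\int_\N\bigl|[f]-\eta\bigr|\,dP_X\lesssim\rho+e_k+e_{n-k}\lesssim\rho .
\end{equation}

\medskip\noindent\textbf{The quiet region.}
Outside $\N$ we have $1-|\eta|\le v<\rho$. We may assume that this region has positive mass. Call $z$ \emph{clean} if $x\notin\N$ and $y=\sign\eta(x)$, so that clean points have $|\eps|<\rho$. Let $\G$ be the $\sigma$-field that records which sample points are clean, together with the values of all the other points. Put $p=P^n(\Bad\mid\G)$. By the chain rule, $\E\log(1/p)\le n\rho^2$.

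Let $\tilde S$ be a copy of $S$ that is conditionally independent of it given $\G$, and let $\tilde w=w(\tilde S)$. Under $P^n$, the same construction would give $n$ independent pairs $(z_t,\tilde z_t)$ with marginals $P$. With respect to that law, $(S,\tilde S)$ has density
\[
\frac{1_\Bad(S)\,1_\Bad(\tilde S)}{p\,P^n(\Bad)},
\]
and hence relative entropy at most $2n\rho^2$. So, in the filtration that reveals one \emph{pair} at a time, Lemma~\ref{lem:rigid} applies to both $w$ and $\tilde w$ with $\Delta\lesssim n\rho^2$. The two martingales start at the same point. Their forced moves are equal unless $z_t$ is clean, in which case both are shorter than $\rho$. By orthogonality, $\E\|w-\tilde w\|^2\lesssim n\rho^2$. Writing $\bar w=\E[w\mid\G]$, we conclude that
\[
\E\|w-\bar w\|^2=\tfrac12\E\|w-\tilde w\|^2\lesssim n\rho^2 .
\]

Let $\pi$ be the $P$-probability of being clean, let $P_c$ be $P$ conditioned on being clean, and let $n_c$ be the number of clean sample points. Given $\G$, these points have relative entropy $\log(1/p)$ with respect to $P_c^{n_c}$. Apply Lemma~\ref{lem:uc} conditionally on $\G$, with $g=w-\bar w$ and $\psi(z,u)=1-y[\ip{\bar w}{\phi(x)}+b+u]$. The empirical term vanishes, so
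\[
\E\Bigl[n_c\int(1-y[f(x)])\,dP_c\Bigr]\lesssim n\rho .
\]
By \eqref{eq:bd}, $\E|n_c-n\pi|\lesssim\sqrt n+n\rho\lesssim n\rho$, so we may replace $n_c$ by $n\pi$. An input outside $\N$ receives its clean label with probability at least $1/2$, and there $|[f]-\eta|\le1-\sign(\eta)[f]+\rho$. Therefore \eqref{eq:noisy} also holds for the complement of $\N$, and $\E\err(f)\lesssim\rho$.
\end{proof}

\subsection{Putting it all together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\En\le4n$ and $\err\le2$, we may assume that $\|h\|_\D^2\le5n$ and that $\Lambda/n$ is below a small constant. We have $|h|\le\|h\|_\D$ pointwise. If $|b|>\|h\|_\D+1$, we shrink $|b|$ to that value, which affects neither separation nor $[f]$.

Multiply $f$ by $1+2/n$ and round its bias to the nearest multiple of $1/n$. The result is a strict separator with one of $O(n^{3/2})$ biases. Its squared norm has grown by $O(1)$, and its score error has changed by at most $3/n$.

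Let $\bmu$ attain $\|h\|_\D$, and let $\bmu'$ be the probability vector proportional to $(\lceil n\mu_j\rceil)_j$. Then $\mu'_j\ge\mu_j/(1+m/n)$, so passing to $\kappa_{\bmu'}$ adds $O(m)$ to the squared norm. There are at most $\binom{n+2m}{m}\le(3en/m)^m$ choices of $\bmu'$.

Apply Lemma~\ref{lem:one} to all these kernels and biases, and to all $\rho$ for which $n\rho^2$ is an integer in $[C_2\Lambda,n]$. Since $m\log(en/m)\ge\log(en)$, the total failure probability is at most $\omega$ for a large absolute $C_2$. When nothing fails, every separator satisfies
\[
\|h\|_\D^2-\En\ge-O(\Lambda)\qquad\text{and}\qquad n\err(f)^2\lesssim(\|h\|_\D^2-\En)_++\Lambda .
\]
(The second bound is trivial if the $\rho$ that it requires exceeds $1$.) Together these give the theorem.
\end{proof}

We also record a cruder estimate. Fix $B,M\ge1$ and suppose $\bar v>0$, so that both labels occur with probability $1-o(1)$ and force $|b|\le\|h\|_\D$. Use the same tags, rounding and union bound, but replace Lemma~\ref{lem:one} by the ordinary Rademacher bound~\cite{bm} for the loss $\min(1,(-yf(x))_+/M)$. With probability $1-o(1)$, every separator with $\|h\|_\D^2\le Bn$ then satisfies
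\begin{equation}\label{eq:tail}
P\bigl(Yf(X)\le-M\bigr)\lesssim\sqrt B/M+\sqrt{(m/n)\log(en/m)} .
\end{equation}

\section{Adding Kernels}\label{sec:adding}

In this section we count the kernels that an adversary needs, and compare MKL with two baselines. We fix $P$, and assume that $P_X$ has no atoms and that $0<|\eta|<1$ on a set of positive mass. Constants may now depend on $P$.

Let $(\D_n)$ be a sequence of dictionaries with $o(n)$ kernels. By Theorem~\ref{thm:main}, $V(\D_n)/n\ge\bar v-o(1)$ with probability $1-o(1)$. The sequence is \emph{saturated} if $V(\D_n)/n\to\bar v$ in probability. It has a \emph{soft margin} if all its kernels contain a spike of height at least some fixed $\tau>0$.

\begin{theorem}\label{thm:count}
Let $(\D_n)$ have $o(n)$ kernels.
\begin{compactenum}[(a)]
\item If $(\D_n)$ is saturated, then MKL is consistent after any $o(n)$ kernels are added to $\D_n$.
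\item If $(\D_n)$ has a soft margin and is not saturated, then MKL can be made inconsistent by adding one kernel to each $\D_n$.
\item In every case, and for every $\theta>0$, MKL can be made inconsistent by adding at most $\theta n$ kernels to $\D_n$.
\end{compactenum}
\end{theorem}

\begin{proof}[Proof of part (a)]
Adding kernels cannot increase $V$, so the solution has $\|h\|^2\le\En+o(n)$ with probability $1-o(1)$. Theorem~\ref{thm:main}, with $\omega=1/n$ and $\Lambda=o(n)$, gives $\E\err(f)\to0$.
\end{proof}

The same proof covers any separator whose margin is within a factor $1-o(1)$ of the optimum.

\paragraph{Examples.}
Suppose that each $\D_n$ contains $\delta$ and a fixed kernel $\kappa$ whose RKHS is dense in $L^2(P_X)$, such as a Gaussian kernel on $\mathbb R^d$. For any $h$ in that RKHS, fitting the residuals with spikes gives
\[
\sqrt{V(\D_n)}\le\|h\|_\kappa+\Bigl(\sum_i(y_i-h(x_i))^2\Bigr)^{1/2}.
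\]
Taking $h$ close to $\eta$ shows that $(\D_n)$ is saturated. We may replace $\delta$ by a Gaussian kernel whose bandwidth shrinks so fast that $\|\vec K-\vec I\|\to0$ in probability.

Consistency alone gives no protection. Let $\eta$ be constant. The dictionaries $\{\delta\}$ and $\{(1+\delta)/2\}$ yield the same consistent classifier, which predicts the mean label away from the sample. The first is saturated, while the second has $V/n\to2\bar v$. So the first withstands $o(n)$ kernels and the second is defeated by one.

\subsection{Junk features}

We append to each input an independent uniform vector $\vec r\in\{\pm1\}^q$, and let $\vec R$ be the $n\times q$ matrix of these vectors on the sample. The added kernels are built from $\delta$ and
\[
\kappa_\eta=\eta(x)\eta(x')+\sqrt{v(x)v(x')},\qquad \kappa^{(j)}=r_jr'_j,\qquad \kappa_J=\frac1q\sum_{j=1}^q\kappa^{(j)} .
\]
Note that $\|\eta\|_{\kappa_\eta}\le1$, and that $\kappa_J$ has Gram matrix $\vec J=\vec R\vec R^\top/q$. Every classifier below has the form $f=f_0(x)+\bbeta^\top\vec r$ almost everywhere.

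The extra coordinates are only a convenience. To remove them, partition the input space into finitely many cells of mass at most $n^{-4}$, and draw $\vec r$ once for each cell. The sample and a test point fall in distinct cells except with probability at most $n^{-2}$, so expected errors change by $O(n^{-2})$. Some fixed draw does at least as much harm as the average, and it defines kernels on the original space.

Call a vector $\vec u$ \emph{flat} if $\|\vec u\|_2\le1$ and $\|\vec u\|_\infty\le n^{-1/3}$.

\begin{lemma}\label{lem:leak}
There is $\theta_0>0$ such that for all $B,c>0$ there is $c'>0$ with the following property. Take any dictionary of at most $\theta_0n$ kernels. With probability $1-o(1)$, every separator $f=f_0(x)+\bbeta^\top\vec r$ that has $\|h\|^2\le Bn$, and has $\bbeta^\top\vec u\ge c$ for some flat $\vec u$, satisfies $\exc(f)\ge c'$.
\end{lemma}

\begin{proof}
Choose $c_0>0$ so that $U=\{c_0\le|\eta|\le1-c_0\}$ has mass at least $c_0$. By \eqref{eq:tail}, we can choose $\theta_0$ depending on $c_0$, and $M$ depending on $c_0$ and $B$, so that $P(Yf\le-M)\le c_0^2/8$. If $x\in U$ and $\sign(\eta(x))f_0(x)\ge M$, then $Yf\le-M$ with conditional probability at least $c_0/4$. Such $x$ therefore have mass at most $c_0/2$. On the rest of $U$, the sign of $f$ is wrong with probability at least $\Pr(\bbeta^\top\vec r>M)$. Thus $\exc(f)\ge\frac12c_0^2\Pr(\bbeta^\top\vec r>M)$.

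Montgomery-Smith~\cite{ms} proved that there is an absolute constant $A$ such that for $\bbeta\neq\vec 0$ and $t>0$,
\[
\Pr\bigl(\bbeta^\top\vec r>K(t)/A\bigr)\ge e^{-At^2}/A,\qquad
K(t)=\inf_{\bbeta=\bbeta'+\bbeta''}\bigl(\|\bbeta'\|_1+t\|\bbeta''\|_2\bigr).
\]
Flatness gives $K(t)\ge t\bbeta^\top\vec u\ge ct$ for $t\le n^{1/3}$. Take $t=AM/c$.
\end{proof}

\subsection{One kernel}

We first show that any combination that gives constant weight to $\kappa_J$ is inconsistent. If $q=Ln$ with $L\ge1$, then with probability at least $1-2e^{-n}$~\cite[Theorem~4.6.1]{vershynin},
\begin{equation}\label{eq:J}
\|\vec J-\vec I\|\lesssim1/\sqrt L .
\end{equation}
We always take $L$ so large that this gives $\frac12\vec I\preceq\vec J\preceq2\vec I$.

\begin{lemma}\label{lem:pool}
For every $\lambda>0$ there are $L$ and $c'>0$ with the following property. Let $q=Ln$, and let $\D_n$ consist of $o(n)$ kernels that ignore $\vec r$. With probability $1-o(1)$, for every convex combination of $\D_n\cup\{\kappa_J\}$ that gives $\kappa_J$ a weight $\mu_J\ge\lambda$, the maximum-margin separator has $\exc(f)\ge c'$.
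\end{lemma}

\begin{proof}
Let $\vec K$ be the Gram matrix of the combination, and let $\balpha$ and $V$ be as in \eqref{eq:dual} for this single kernel. Since $\vec K\succeq\frac\lambda2\vec I$, we have $V\le2n/\lambda$ and $\|\balpha\|^2\le2V/\lambda\le4n/\lambda^2$. Theorem~\ref{thm:main} gives $V\ge n\bar v/2$. So for large $L$, \eqref{eq:J} implies
\[
\balpha^\top\vec J\vec y\ \ge\ V-\|\vec J-\vec I\|\,\|\balpha\|\sqrt n\ \ge\ n\bar v/4 .
\]
The junk coefficients are $\bbeta=\mu_J\vec R^\top\balpha/q$. Put $\vec u=\vec R^\top\vec y/\sqrt{2qn}$. Then $\|\vec u\|_2\le1$, and $\vec u$ is flat with probability $1-o(1)$ by Hoeffding's inequality. Finally,
\[
\bbeta^\top\vec u=\frac{\mu_J\,\balpha^\top\vec J\vec y}{\sqrt{2qn}}\ge\frac{\lambda\bar v}{4\sqrt{2L}},
\]
and Lemma~\ref{lem:leak} applies.
\end{proof}

To attack an unsaturated dictionary, we bundle $\kappa_J$ with kernels that improve the margin. MKL cannot take the improvement without also taking the junk.

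\begin{proof}[Proof of Theorem~\ref{thm:count}(b)]
There is $0<\gamma<1$ such that, for infinitely many $n$, we have $V(\D_n)\ge(\bar v+\gamma)n$ with probability at least $\gamma$. We work on this event and discard events of probability $o(1)$. Put $a=\gamma/10$ and $\lambda=a^2\tau\gamma/6$, take $L$ from Lemma~\ref{lem:pool}, and for $n\ge a^{-2}$ add the kernel
\[
\kappa^*=\Bigl(1-a-\frac1{an}\Bigr)\delta+a\kappa_J+\frac1{an}\kappa_\eta .
\]
Let $V$ be the new optimal value. The separator consisting of $\eta$ and spikes of heights $\eps_i$ shows that
\[
V\le\frac{\En}{1-2a}+an\le(\bar v+\gamma/2)n .
\]
Let $\mu^*$ be the weight that MKL gives to $\kappa^*$. The learned Gram matrix is $(1-\mu^*)\vec K_0+\mu^*\vec K^*$, where $\vec K_0\succeq\tau\vec I$ comes from a convex combination of $\D_n$. Since $\vec K^*\preceq(1+2a+1/a)\vec I\preceq\frac2a\vec I$, the learned matrix is at most $(1+\frac{2\mu^*}{a\tau})\vec K_0$. Hence
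\[
(\bar v+\gamma)n\le V(\D_n)\le\Bigl(1+\frac{2\mu^*}{a\tau}\Bigr)(\bar v+\gamma/2)n ,
\]
which forces $\mu^*\ge a\tau\gamma/6$. So $\kappa_J$ receives weight at least $\lambda$. Apply Lemma~\ref{lem:pool} to $\D_n\cup\{\delta,\kappa_\eta\}$.
\end{proof}

\paragraph{Uniform and $\ell_p$ kernel weights.}
The baseline \uni{} averages all the kernels. The method of $\ell_p$-norm MKL~\cite{kloft} maximizes the margin subject to $\bmu\ge0$ and $\|\bmu\|_p\le1$. Saturation helps neither of them.

\begin{corollary}
Let $(\D_n)$ have bounded size, and let $1<p<\infty$. Both \uni{} and $\ell_p$-norm MKL can be made inconsistent by adding the single kernel $\kappa_J$.
\end{corollary}

\begin{proof}
Suppose that there are at most $m$ kernels after the addition. \uni{} gives $\kappa_J$ weight at least $1/m$. For $\ell_p$-norm MKL we have $\|\bmu\|_1\le m$, so by Theorem~\ref{thm:main} its optimal value satisfies $V\ge n\bar v/(2m)$ with probability $1-o(1)$. At a saddle point, equality in H\"older's inequality gives $\mu_J^{p-1}=\balpha^\top\vec J\balpha/V$. Also $\balpha^\top\vec J\balpha\ge\frac12\|\balpha\|^2\ge V^2/(2n)$, because $\balpha^\top\vec y=V$. Thus $\mu_J^{p-1}\ge\bar v/(4m)$. Rescaling $\bmu$ to a probability vector does not change the classifier, so Lemma~\ref{lem:pool} applies to both methods.
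\end{proof}

\subsection{Many kernels}

A saturated dictionary rejects $\kappa_J$. It cannot reject junk features that are offered with one kernel per feature, because a constant fraction of them fit the noise better than $\delta$ does.

\begin{lemma}\label{lem:many}
There are $c,C>0$ such that the following holds for large $n$. Let $\D$ consist of $m\le n$ kernels that ignore $\vec r$, including $\delta$ and $\kappa_\eta$. Suppose $C(\sqrt n+m\log(en/m))\le q\le n$, and let $\D^+=\D\cup\{\kappa^{(1)},\dots,\kappa^{(q)}\}$. With probability at least $1/2$, the MKL solution for $\D^+$ has $\bbeta^\top\vec u\ge c\sqrt{q/n}$ for some $\vec u$ with $\|\vec u\|_2\le1$ and $\|\vec u\|_\infty\le\sqrt{(\log n)/q}$.
\end{lemma}

\begin{proof}
With probability at least $0.9$, we have $\En\ge n\bar v/2$ and, by Theorem~\ref{thm:main},
\begin{equation}\label{eq:before}
\sqrt{V(\D)}\ge\sqrt\En-O\bigl(m\log(en/m)/\sqrt n\bigr).
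\end{equation}
Fix such a sample. Only the columns $\vec R_j$ of $\vec R$ remain random.

\emph{The junk improves the margin.} Let $\xi_j=\vec R_j^\top\beps/\sqrt\En$ and $p=\Pr(|\xi_j|\ge2)$. By the Berry--Esseen theorem, $p\ge0.04$ for large $n$. Put
\[
t=\frac{\sqrt\En}{40n},\qquad\beta^\circ_j=t\sign(\xi_j)\,1\{|\xi_j|\ge2\}.
\]
The function $\eta+\vec r^\top\bbeta^\circ$, with spikes of heights $\beps-\vec R\bbeta^\circ$, is a separator. By concavity of the square root,
\[
\sqrt{V(\D^+)}\le1+\|\bbeta^\circ\|_1+\|\beps-\vec R\bbeta^\circ\|_2
\le1+\sqrt\En-\|\bbeta^\circ\|_1+\frac{\|\vec R\bbeta^\circ\|_2^2}{2\sqrt\En}.
\]
With probability $1-o(1)$ we have $\|\bbeta^\circ\|_1\ge qpt/2$. The vectors $\beta_j^\circ\vec R_j$ are independent with second moment $npt^2$. By Bessel's inequality their means have squared norm at most $pt^2$. So $\E\|\vec R\bbeta^\circ\|_2^2\le2qnpt^2$, and with probability at least $0.9$ the last term above is at most $qpt/4$. Combining this with \eqref{eq:before} and taking $C$ large, we get
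\begin{equation}\label{eq:gain}
\sqrt{V(\D)}-\sqrt{V(\D^+)}\ge qpt/8 .
\end{equation}

\emph{The optimum must use the junk.} Let $\vec a=\balpha/\sqrt{V(\D)}$, where $\balpha$ satisfies \eqref{eq:dual} for $\D$. This vector does not depend on $\vec R$, and $\|\vec a\|_2\le1$ because $\delta\in\D$. By the inequalities of Markov and Hoeffding, $\vec u=\vec R^\top\vec a/\sqrt{10q}$ obeys the two norm bounds with probability at least $0.9-o(1)$.

Let $f$ be the solution for $\D^+$, optimally decomposed among the kernels. By \eqref{eq:dual}, each component $h_j$ that belongs to a kernel of $\D$ satisfies $\sum_ia_ih_j(x_i)\le\|h_j\|_{\kappa_j}$. Summing the constraints on $f$ with weights $|a_i|$ therefore gives
\[
\sqrt{V(\D)}=\vec a^\top\vec y\le\sqrt{V(\D^+)}+\bbeta^\top\vec R^\top\vec a .
\]
By \eqref{eq:gain}, $\bbeta^\top\vec u\ge qpt/(8\sqrt{10q})\ge c\sqrt{q/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(c)]
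We may assume that $\theta\le\min(1,\theta_0/2)$. Apply Lemma~\ref{lem:many} to $\D_n\cup\{\delta,\kappa_\eta\}$ with $q=\lfloor\theta n\rfloor-2$. The vector $\vec u$ is flat for large $n$, and $V(\D^+)\le n$ because $\delta\in\D^+$. Lemma~\ref{lem:leak} completes the proof.
\end{proof}

\paragraph{Dependence on the number of kernels.}
The same construction shows that the term $m\log(en/m)$ in Theorem~\ref{thm:main} cannot be replaced by $o(m)$.

\begin{corollary}
For large $n$ and $C\sqrt n\le m\le n$, there is a dictionary of $m$ kernels with $V\le\En+5\sqrt n$ whose MKL solution has $\E\err(f)\ge c\sqrt{m/n}$.
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:many} with $\D=\{\delta,\kappa_\eta\}$ and $q=m-2$. Then $V\le(\sqrt\En+1)^2\le\En+5\sqrt n$, and $\|\bbeta\|_2\ge c\sqrt{q/n}$ with probability at least $1/2$. For each $x$ and $\vec r$, one of the two values $[f_0(x)\pm\bbeta^\top\vec r]$ is at distance at least $\min(|\bbeta^\top\vec r|,v(x)/2)$ from $\eta(x)$. The Paley--Zygmund inequality gives $\Pr(|\bbeta^\top\vec r|\ge\|\bbeta\|_2/2)\ge3/16$. Hence $\err(f)\gtrsim\bar v\min(\|\bbeta\|_2,1)$.
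\end{proof}

\section{Conclusions and Future Work}

We have shown that the polytope distance itself tells us whether MKL is safe from the kernels added to its dictionary. At the ceiling set by the label noise, it takes a linear number of kernels to destroy consistency. Below the ceiling, a soft-margin dictionary is defeated by one. A single sufficiently narrow kernel moves any dictionary of $o(n)$ kernels that contains a fixed Gaussian to the safe side.

Some questions remain open. Our upper and lower bounds on the score error differ by a factor $\sqrt{\log(en/m)}$, which comes from rounding the weights. Theorem~\ref{thm:count}(b) uses the soft margin, and we have not classified unsaturated dictionaries with nearly singular Gram matrices. Our results also assume unit diagonals, which is stronger than trace normalization for kernels such as the polynomial ones. Finally, our harmful kernels are constructed for the purpose. It would be interesting to know whether a Gaussian kernel of intermediate bandwidth can play the role of $\kappa^*$, as the experience reported in~\cite{mrsv} suggests.

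\end{document}
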